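# A Short Proof That Regret Matching with Forgetting Is Sequentially ε-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlag and Zapechelnyuk (2009) study an agent who has bounded payoffs, full information about the past and a given finite number of experts. They show that if she is patient enough, regret matching on discounted past payoffs does nearly as well as each expert after every history. Performance means expected discounted future payoff, with the agent and the experts evaluated at the same realized states. We give a short, self-contained proof of this theorem. One potential satisfies a one-period inequality, whose discounted sum telescopes. A variant improves the original error bound from order $(1-\delta)^{1/4}$ to order $(1-\delta)^{1/3}$, where $\delta$ is the discount factor.

## 1 Introduction

Advice that has been good for years can stop being good. Someone who relies on advisers therefore needs a rule that recovers from any past, including one that has left her trusting the wrong person. Schlag and Zapechelnyuk (2009), henceforth SZ, show that a very simple rule does this. The purpose of this paper is to give their theorem an equally simple proof.

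The environment is the following. A decision maker (Agent) acts repeatedly against an unknown and possibly hostile Nature. She hears $N$ experts before each decision and afterwards learns what each recommendation would have paid. Payoffs are bounded. Her rule is the regret matching of Hart and Mas-Colell (2000), with old regrets fading geometrically. Theorem 1 of SZ says that, for given $N$, a patient Agent who forgets at a suitable rate has small expected discounted future regret after every history.

The key to our proof is the choice of potential. SZ use the squared length of the vector of positive past regrets. We fix one expert and subtract a multiple of the past regret toward him. The next regret toward that expert, which is the quantity to be bounded, then appears directly in the one-period change of the potential. Summing over periods finishes the proof.

The argument differs from that of SZ in three aspects. First, SZ solve the recursion for their potential and evaluate the resulting double series. We do not solve it, and we never need to show that past regrets become small. Second, SZ pass from past to future regrets by two applications of Jensen's inequality and the rearrangement of another double series. This step disappears. Third, SZ tune the rate of forgetting by an asymptotic expansion, whereas our parameters are explicit from the start. What we retain is the standard one-period estimate for regret matching, which we prove in full.

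The ingredients have a history. The one-period estimate goes back to Blackwell (1956) and Hart and Mas-Colell (2000). Discounted versions appear in SZ and, for a truncated rule, in Anagnostides et al. (2025); see also Cesa-Bianchi and Lugosi (2006, Section 2.11) on discounted past regret. Telescoping a distance to a fixed benchmark is the method of Zinkevich (2003). Up to a factor of two, our potential is the Fenchel coupling (Mertikopoulos and Sandholm, 2016) of the quadratic regularizer on the nonnegative orthant. Farina et al. (2021) show that this regularizer generates regret matching. Our contribution is to observe that this potential absorbs both the forgetting of the past and the discounting of the future in a single inequality.

Related guarantees are known for other rules. Cesa-Bianchi et al. (2012) bound the interval regret and the discounted regret of the fixed-share algorithm, with logarithmic dependence on $N$. Schlag and Zapechelnyuk (2017) return to the objective studied here.[^1] For the strategy in Theorem 1, the only earlier proof we know is that of SZ.

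Section 2 motivates the potential with an example, and Section 3 sets out the model. Section 4 states the theorem. Section 5 gives the improved bound, and Section 6 concludes. Proofs are in Appendix A; the whole proof of the theorem is Section A.1.

[^1]: As we recall it, that paper uses exponential weights on discounted past payoffs and obtains a bound of order $((1-\delta)\ln N)^{1/3}$. We have not checked this against its full text, and we claim no priority for the exponent $1/3$.

## 2 Motivational Example

We borrow the weather example of SZ. Agent earns 1 for a correct forecast and 0 otherwise. One expert always says Sun and the other always says Rain. Agent keeps a running average of her regret toward each, giving weight 0.01 to the latest period. When neither average is positive, she repeats her last forecast.

After a very long and correctly forecast spell of sun, her past regret is 0 toward Sun and almost $-1$ toward Rain. Now let it rain forever. She makes 69 wrong forecasts before her regret toward Rain turns positive. Until then the vector of positive regrets is zero, so the usual potential records none of these losses.

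The signed regret toward Rain does record them: each of the 69 mistakes raises it by at least 0.01. This suggests using both quantities. A linear term keeps account of the losses relative to one expert, and the quadratic term takes over once the regret toward him is positive.

## 3 Preliminaries

In each period $t=1,2,\dots$, expert $k\in J=\{1,\dots,N\}$ recommends an action $a_t^k\in A$. Agent then chooses $a_t\in A$ while Nature simultaneously chooses a state $\omega_t\in\Omega$. The sets $A$ and $\Omega$ are measurable spaces, and Agent's payoff $u(a_t,\omega_t)$ is measurable and bounded. We normalize $u$ to take values in $[0,1]$. For a payoff range of length $I$, all error bounds are multiplied by $I$.

The history $h_t$ lists all recommendations, actions and states up to period $t$, and Agent observes it. Nature and the experts may randomize and may depend on the history in any way. Given $h_{t-1}$, Agent's randomization in period $t$ is independent of theirs. An expectation given a history refers to the process started from that history, so it is defined even for histories of probability zero.

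The *instantaneous regret* is the vector $r_t\in[-1,1]^N$ with coordinates
$$
r_t(k)=u(a_t^k,\omega_t)-u(a_t,\omega_t).
$$
For a discount factor $\delta\in(0,1)$, the *discounted future regret* toward expert $j$ at time $t_0$ is
$$
R_{t_0,\delta}(j)=(1-\delta)\sum_{t=t_0}^{\infty}\delta^{t-t_0}r_t(j).
$$
This is the expert's discounted future payoff minus Agent's. A strategy is *sequentially ε-optimal* if
$$
E[R_{t_0,\delta}(j)\mid h_{t_0-1}]\le\varepsilon \tag{1}
$$
for all strategies of Nature and of the $N$ experts, all $j\in J$, all $t_0$ and all histories $h_{t_0-1}$. This is the criterion that SZ state and prove in their Appendix A. We comment on its interpretation in Section 6.

We write $x^+$ for the coordinatewise positive part of a vector $x$, and $\|x\|$ for its Euclidean norm.

## 4 Conditioning on the Past

Let $\alpha\in(0,1)$, and call $\beta=1-\alpha$ the *rate of adaptation*. The vector of *discounted past regrets* is defined by
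$$
D_0=0,\qquad D_t=\alpha D_{t-1}+\beta r_t. \tag{2}
$$
By induction, $D_t\in[-1,1]^N$ after every history, whatever Agent has played.

The *regret matching strategy* $p_\alpha$ follows expert $k$ in period $t$ with probability
$$
\frac{D_{t-1}^+(k)}{\sum_{l\in J}D_{t-1}^+(l)}. \tag{3}
$$
If $D_{t-1}^+=0$, it may choose any action.

**Theorem 1 (Schlag and Zapechelnyuk).** *Fix the number $N$ of experts. For every $\varepsilon>0$ there is $\delta_0\in(0,1)$ such that, for every $\delta\in[\delta_0,1)$, the strategy $p_\alpha$ is sequentially ε-optimal for some $\alpha\in(0,1)$.*

Condition (1) is automatic when $\varepsilon\ge1$. The theorem therefore follows from the next proposition, in which a single $\alpha$ serves all large discount factors.

**Proposition 1.** *Let there be $N$ experts and payoffs in $[0,1]$, and let $\varepsilon\in(0,1)$. Then $p_\alpha$ is sequentially ε-optimal if*
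$$
1-\alpha=\frac{\varepsilon^2}{4N}
\qquad\text{and}\qquad
1-\delta\le\frac{\varepsilon^4}{24N^2}.
$$

The proof gives Agent an allowance of $c=\varepsilon/2$ per period toward expert $j$. Any expected regret above the allowance is paid for by a fall in the potential
$$
V_t=\|D_t^+\|^2-2c\,D_t(j)+c^2. \tag{4}
$$
The potential is nonnegative, and forgetting keeps it bounded over all histories. So the total expected excess from any date onward is bounded by a constant, which matters little to a patient Agent.

Proposition 1 gives an error of order $\sqrt N(1-\delta)^{1/4}$, the same order as the optimized bound in Proposition 2 of SZ.

## 5 The Role of the Rate of Adaptation

Replacing the squared norm in (4) by a smoothed norm gives a better order. This refinement is not needed for Theorem 1.

**Proposition 2.** *Let there be $N$ experts and payoffs in $[0,1]$. For all $\alpha,\delta\in(0,1)$, the strategy $p_\alpha$ is sequentially ε-optimal with*
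$$
\varepsilon=\sqrt{N(1-\alpha^2)}+\bigl(1+\sqrt{2N}\bigr)\frac{1-\delta}{1-\alpha}. \tag{5}
$$
*If $1-\alpha=(1-\delta)^{2/3}$, this is at most $4\sqrt N\,(1-\delta)^{1/3}$.*

The two terms in (5) reflect the trade-off described by SZ. The first is the cost of reacting to noise, and it grows with the rate of adaptation. The second is the cost of recovering from a misleading history. In Section 2 the recovery takes on the order of $1/(1-\alpha)$ periods, each of which has weight at most $1-\delta$.

## 6 Discussion and Conclusion

We close with two comments on the statement of the theorem and one on the method.

*Reactions of Nature.* Criterion (1) allows Nature to react to Agent's past actions, and it evaluates each expert at the states that actually occur. The notation in Section 3 of SZ could also be read as comparing Agent with the path that would arise if she switched to following the expert. The two readings agree when Nature and the experts ignore Agent's actions.

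In general, no strategy meets the second criterion. Let $A=\Omega=\{0,1\}$ and $u(a,\omega)=\omega$, with the two constant experts. Let $k$ be an action that Agent plays in period 1 with probability at most $1/2$. Nature plays 0 in period 1. Afterwards it plays 1 forever if $a_1=k$, and 0 forever otherwise. Following expert $k$ would yield $\delta$, while Agent expects at most $\delta/2$. See Schlag and Zapechelnyuk (2012) for impossibility results of this kind.

*The number of experts.* Our $\delta_0$ depends on $N$, as does that of SZ, and this is unavoidable. Suppose that Agent forecasts a binary state and that $2^T$ experts cover all forecasts for the first $T$ periods. She earns $1/2$ against fair coin tosses, hence at most $1/2$ in expectation against some fixed sequence. On that sequence one expert earns at least $1-\delta^T$.

*Other strategies.* The proofs use rule (3) only to obtain equation (6) below, and "$\le$" would suffice there. They therefore cover every strategy that satisfies this inequality. One example is the variant in SZ that averages the recommendations with weights (3), when $A$ is convex and $u$ is concave in the action.

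## Appendix A: Proofs

We write $E_{t-1}$ for the expectation given $h_{t-1}$.

### A.1 Proof of Proposition 1

Fix an expert $j$ and put $c=\varepsilon/2$, so that $\beta N=c^2$. Define $V_t$ by (4). Since $D_t(j)\le D_t^+(j)$, $D_t\in[-1,1]^N$ and $c<1/2$, after every history
$$
0\le\bigl(D_t^+(j)-c\bigr)^2\le V_t\le N+2c+c^2\le 3N.
$$

**Step 1. One period.** Let $x=D_{t-1}^+$. Then
$$
E_{t-1}[x\cdot r_t]=0. \tag{6}
$$
This is trivial if $x=0$. Otherwise, condition also on the recommendations and the state of period $t$. By (3), Agent's expected payoff is then $\bar u=\sum_k x(k)u(a_t^k,\omega_t)/\sum_k x(k)$. So the expectation of $x\cdot r_t$ is $\sum_k x(k)\bigl(u(a_t^k,\omega_t)-\bar u\bigr)=0$.

By (2), $D_t\le\alpha x+\beta r_t$ in every coordinate, and hence $\|D_t^+\|\le\|\alpha x+\beta r_t\|$. Squaring, and using (6) and $\|r_t\|^2\le N$, we get
$$
E_{t-1}\|D_t^+\|^2\le\alpha^2\|D_{t-1}^+\|^2+\beta^2N. \tag{7}
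$$
As $\alpha^2\le\alpha$ and $\beta^2N=\beta c^2$, it follows from (2) and (7) that
$$
\begin{aligned}
E_{t-1}V_t
&\le\alpha\|D_{t-1}^+\|^2+\beta c^2-2c\bigl(\alpha D_{t-1}(j)+\beta E_{t-1}r_t(j)\bigr)+c^2\\
&=\alpha V_{t-1}-2c\beta\bigl(E_{t-1}r_t(j)-c\bigr).
\end{aligned} \tag{8}
$$

**Step 2. The sum.** Fix any history $h_{t_0-1}$, and let $E$ be the expectation given it. Since the potential is nonnegative, (8) gives, for all $t\ge t_0$,
$$
2c\beta\bigl(Er_t(j)-c\bigr)\le\alpha EV_{t-1}-EV_t\le EV_{t-1}-\delta EV_t.
$$
Multiply by $(1-\delta)\delta^{t-t_0}$ and sum over $t\ge t_0$. The potential is bounded, so the right side telescopes to $(1-\delta)V_{t_0-1}\le3N(1-\delta)$. Therefore
$$
ER_{t_0,\delta}(j)\le c+\frac{3N(1-\delta)}{2c\beta}
=\frac{\varepsilon}{2}+\frac{12N^2(1-\delta)}{\varepsilon^3}\le\varepsilon.
$$
**End of Proof.**

### A.2 Proof of Proposition 2

The derivation of (7) is valid for every $\alpha\in(0,1)$. Put $\eta=\sqrt{N(1-\alpha^2)}$ and $b=\sqrt{\beta N/(1+\alpha)}$, so that
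$$
(1-\alpha^2)b^2=\beta^2N,\qquad(1-\alpha^2)b=\beta\eta,\qquad b^2\le N.
$$
Fix $j$. Using the Euclidean norm on $\mathbb R^{N+1}$, define
$$
W_t=\|(D_t^+,\alpha b)\|-D_t(j).
$$
Then $0\le W_t\le1+\sqrt{2N}$ after every history. By Jensen's inequality, (7) and the triangle inequality,
$$
\begin{aligned}
E_{t-1}\|(D_t^+,\alpha b)\|
&\le\sqrt{\alpha^2\|D_{t-1}^+\|^2+\beta^2N+\alpha^2b^2}\\
&=\|(\alpha D_{t-1}^+,b)\|\\
&\le\alpha\|(D_{t-1}^+,\alpha b)\|+(1-\alpha^2)b.
\end{aligned}
$$
Subtracting $E_{t-1}D_t(j)=\alpha D_{t-1}(j)+\beta E_{t-1}r_t(j)$ yields
$$
E_{t-1}W_t\le\alpha W_{t-1}-\beta\bigl(E_{t-1}r_t(j)-\eta\bigr).
$$
Given any $h_{t_0-1}$, we thus have $\beta(Er_t(j)-\eta)\le EW_{t-1}-\delta EW_t$ for all $t\ge t_0$. Summing as in Step 2 gives
$$
ER_{t_0,\delta}(j)\le\eta+\frac{1-\delta}{\beta}\,W_{t_0-1},
$$
which proves (5). Finally, $\eta\le\sqrt{2N\beta}$. So for $\beta=(1-\delta)^{2/3}$ the bound (5) is at most
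$$
\bigl(1+2\sqrt{2N}\bigr)(1-\delta)^{1/3}\le4\sqrt N(1-\delta)^{1/3}.
$$
**End of Proof.**
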